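# Biclustering analysis of sparse functionals via synchronized measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the timing of measurements affects what can be computed in the biclustering of functional data. There are $N$ samples, $q$ covariates, a fixed number $m$ of measurements per curve, and a bounded number of clusters of comparable sizes. The mean functions have Hölder smoothness $\kappa>1/2$ and separation $b\to0$, with $\min(N,q)b^2\to\infty$. Each sample draws its times from its own random schedule, and the schedules cover time evenly. Let $\omega$ be the order of the probability that two covariates of one sample are measured within $b^{1/\kappa}$ of each other. Under a regularity condition on the schedules, a semidefinite program clusters the covariates consistently when $Nqb^4\omega\to\infty$. In the worst case, no polynomial estimator of degree $D$ beats guessing when $Nqb^4(\omega+Db^{1/\kappa})$ is below a constant. For sub-exponential errors with covariance at most $\sigma^2I$, exact biclustering has the sharp minimax threshold $b^2=8\sigma^2\log\max(N,q)/\{m\min(N,q)\}$ over designs. It is attained in polynomial time once a vanishing share of otherwise independent measurements is moved to shared visits. For $N=q$, any vanishing share much larger than $1/\log N$ suffices, while low-degree estimators fail below a small multiple of $1/\log N$.

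*AMS 2020 subject classifications:* 62H30, 62R10, 68Q17

*Keywords:* Biclustering, Functional data, Low-degree polynomials, Sampling design

## 1. Introduction

Longitudinal biomedical studies often record many covariates on many samples, with only a few measurements of each curve. Biclustering groups the samples and the covariates at the same time. Methods for functional data have been built on latent block models [2], penalized fusion [5], and sparse functional singular value decompositions [22].

Our starting point is the work of Fang, Chen, Ma and Zhang [5]. They allow a bounded number of measurements per curve, correlated errors, and unknown numbers of clusters. They prove that the oracle estimator, which uses the true clusters, is a local minimizer of a doubly penalized fusion objective. This leaves open when the clusters can be found from the data. Indeed, the hypotheses of their theorem also hold at separations where no procedure can find them (Section 2.4).

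The design condition in [5] concerns the marginal density of the observation times. In practice, all covariates of a sample may be measured at the same visits, as on an expression array, or at unrelated times, as in medical records. These designs can have the same marginal density. We show that they behave very differently, and that one number describes the difference. This number is the *synchrony* $\omega$, the chance that two covariates of a sample are measured close together in time.

We work with a bounded number of clusters of comparable sizes, Hölder smoothness $\kappa>1/2$, and independent sample-specific schedules that cover time evenly. The results are as follows.

1. **A computational threshold.** For regular schedules, a polynomial-time procedure clusters the covariates consistently when $Nqb^4\omega$ and $\min(N,q)b^2$ diverge. For every schedule, estimators of degree $D$ fail in the worst case when $Nqb^4(\omega+Db^{1/\kappa})$ is small (Theorems 1 and 2). For schedules of dimension $d\in[0,1]$, the critical separation is $(Nq)^{-\kappa/(4\kappa+d)}$.

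2. **Synchrony plays no such role without a limit on computation.** With sub-exponential errors and known numbers of clusters, exhaustive search is consistent whenever $\min(N,q)b^2\to\infty$ (Theorem 3).

3. **A design that closes the gap.** Independent times leave a gap between these two thresholds when $N=q$. Fully shared visits remove the gap but cannot identify all sample labels. With sub-exponential errors, mixing a vanishing share of shared visits into independent times attains the sharp threshold for exact biclustering in polynomial time (Theorem 4). For $N=q$, the critical share is of order $1/\log N$, with necessity proved for low-degree estimators.

Gaps between statistical and computational limits are known for tensor block models [9], multilayer networks [13], and scalar biclustering [4], each under a fixed observation scheme. Our case of independent times is a functional analogue of [13]. The idea that structured sampling can avoid a computational barrier comes from tensor completion, notably the Cross scheme [21] and the wedge sampling of Luo, Ma, Stephan and Zhu [15]. Those papers give upper bounds for particular designs. Here we obtain matching upper and low-degree lower bounds across a family of designs, determine how much structure is needed, and reach the exact statistical constant. Common and independent designs were compared for mean estimation in [3], where computation is not an obstacle.

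Several tools are borrowed. We use the semidefinite program of [17], analyzed through Grothendieck's inequality as in [8]. The form of its guarantee follows [7], diagonal deletion follows [16], and the symmetrization argument follows [14]. Histograms are known to suffice for testing at any smoothness [1,10], and initialization followed by refinement is standard [6]. The lower bound uses the low-degree estimation framework of [18] and a dual certificate in the spirit of [19].

Section 2 presents the model, the procedure, and the theorems. Section 3 applies them to four designs, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Methods

### 2.1. Data and model settings

Sample $i\in\{1,\dots,N\}$ has label $k_i\in\{1,\dots,K_r\}$, and covariate $j\in\{1,\dots,q\}$ has label $l_j\in\{1,\dots,K_c\}$. We observe times $t_{ija}\in[0,1]$ and responses
$$
Y_{ija}=g_{k_i,l_j}(t_{ija})+\epsilon_{ija},\qquad a=1,\dots,m. \tag{1}
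$$
This is the model of [5] with a common number $m$ of measurements. Write $t_{ij}$ and $\epsilon_{ij}$ for the corresponding $m$-vectors.

The *schedule* of sample $i$ is a tuple $(\mu_{i,1},\dots,\mu_{i,m})$ of random probability measures on $[0,1]$. Schedules are independent and identically distributed. Given the schedules, the times are independent and $t_{ija}\sim\mu_{i,a}$. Point masses describe visits shared by all covariates, and a fixed density describes independent times.

Put $\mu_i=m^{-1}\sum_a\mu_{i,a}$. With $I$ ranging over subintervals of $[0,1]$, define
$$
\omega(h)=h^{-1}\sup_{|I|=h}\mathrm E\,\mu_1(I)^2,\qquad w(h)=\operatorname{ess\,sup}\ \sup_{|I|=h}\mu_1(I).
$$
Under Condition (C2) below, $\omega(h)$ has the order of the probability that two independent draws from $\mu_1$ lie within distance $h$.

Let $f_T$ be the density of $\mathrm E\mu_1$, and let $\|g\|^2=\int g^2f_T$. The separations between clusters are
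$$
\delta_r(k,k')^2=\frac1q\sum_{j}\|g_{k,l_j}-g_{k',l_j}\|^2,\qquad
\delta_c(l,l')^2=\frac1N\sum_{i}\|g_{k_i,l}-g_{k_i,l'}\|^2 .
$$
We assume that they are at least $b$ for distinct clusters. This is weaker than the assumption in [5] that every two blocks differ by at least $b$. Set
$$
h_b=b^{1/\kappa},\qquad \omega=\omega(h_b),\qquad w=w(h_b).
$$

In the *hybrid design* with share $\zeta\in[0,1/2]$, sample $i$ has independent visit times $T_{i,1},\dots,T_{i,m}$ with density $f_T$. Independently for each measurement, $t_{ija}=T_{i,a}$ with probability $\zeta$. Otherwise $t_{ija}$ is a fresh draw from $f_T$ and is called *free*. We record which measurements are free and regard these flags as part of $t_{ij}$.

### 2.2. Biclustering via semidefinite fusion

The basic step clusters vectors $x_1,\dots,x_n$ without being told the number of clusters. It takes a lower bound $\alpha$ on the cluster proportions and a fusion level $\tau$.

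**Algorithm 1.**

1. Set $W_{jj'}=\langle x_j,x_{j'}\rangle$ for $j\ne j'$, and $W_{jj}=0$.
2. Compute a maximizer $\hat X$ of $\langle W,X\rangle$ over
$$
\mathcal X=\{X\succeq0:\ X_{jj'}\ge0,\ X\mathbf 1=\mathbf 1,\ X_{jj}\le 1/(\alpha n)\}. \tag{2}
$$
3. With $\hat X_j$ the $j$th column, set $d(j,j')^2=\max\{0,(\hat X_j-\hat X_{j'})^\top W(\hat X_j-\hat X_{j'})\}$.
4. Call $j$ *central* if $d(j,j')\le\tau$ for at least $\alpha n/2$ indices $j'$. Fuse central indices whenever $d(j,j')\le5\tau$, and choose one representative of each resulting group.
5. Give each index the label of the nearest representative in $d$.

To cluster the covariates, divide $[0,1]$ into $p$ equal bins $I_s$ and apply Algorithm 1 to
$$
x_j=\Big(\sum_{a}Y_{ija}\mathbf 1\{t_{ija}\in I_s\}\Big)_{i\le N,\ s\le p},\qquad j=1,\dots,q. \tag{3}
$$
Two covariates are thus compared only through measurements taken on the same sample at nearby times.

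For the hybrid design, the following procedure estimates both partitions. Let $J_1,\dots,J_P$ be equal bins, with $P=\lceil b^{-2}\rceil$. Split the samples at random into five groups $R_1,\dots,R_5$ of nearly equal size, and the covariates into halves $Q_1,Q_2$. Algorithm 1 is run with $\alpha/2$, and Steps 2–4 use only free measurements.

**Algorithm 2.**

1. Obtain covariate labels $\hat l_j$ from (3), using only the samples in $R_1$.
2. For $i\in R_2$, let $x_i(l,s)$ be the sum of the responses $Y_{ija}$ with $j\in Q_1$, $\hat l_j=l$ and $t_{ija}\in J_s$. Apply Algorithm 1, at a level $\tau'$, to obtain labels $\tilde k_i$.
3. On $J_s$, let $\hat g_{k,l}$ be the average of the responses with $i\in R_2$, $\tilde k_i=k$, $j\in Q_2$, $\hat l_j=l$ and $t_{ija}\in J_s$. Empty averages are zero.
4. Assign each $i\in R_3\cup R_4\cup R_5$ to the $k$ that minimizes $\sum_{j,a}\{Y_{ija}-\hat g_{k,\hat l_j}(t_{ija})\}^2$.
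5. Repeat Steps 1–4 with $(R_1,R_2)$ and $(R_3,R_4)$ exchanged. Match the two sets of labels on $R_5$.
6. Transpose the array and repeat Steps 1–5 with new random splits, replacing Step 1 by the sample partition just found.

### 2.3. Computation

The only nonelementary operation is the semidefinite program over (2). It need only be solved to the accuracy stated next, so both algorithms run in polynomial time. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

**Proposition 1.** *Let $x_1,\dots,x_n$ be independent, with $\mathrm Ex_j=\theta_{l_j}$ and $\mathrm{Cov}(x_j)\preceq\Sigma$. Suppose that each of the $K$ labels occurs at least $\alpha n$ times and that $\|\theta_l-\theta_{l'}\|_2\ge10\tau$ for $l\ne l'$. Put*
$$
\rho=\|\Sigma\|_2+n^{-1/2}\|\Sigma\|_F+n^{-1}\max_l\|\theta_l\|_2^2 .
$$
*There are constants $\vartheta,C>0$, depending only on $\alpha$, with the following property. Let $\hat X\in\mathcal X$ be optimal to within $\vartheta n\tau^2$. Then, with probability at least $1-C\rho/\tau^2$, Algorithm 1 returns exactly $K$ labels and, after relabeling,*
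$$
n^{-1}\sum_j\|\theta_{\hat l_j}-\theta_{l_j}\|_2^2\le\tau^2 .
$$

### 2.4. Statistical properties

Write $\kappa=\kappa_0+v>1/2$, with $\kappa_0$ a nonnegative integer and $v\in(0,1]$. Let $\mathcal H$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\kappa_0$ are bounded by $L$, and whose $\kappa_0$th derivative is $v$-Hölder with constant $L$.

Limits are taken as $N,q\to\infty$. The functions, labels, design and $b$ may depend on $(N,q)$. The quantities $m,\kappa,L,\alpha,\sigma,F,c_1,C_1$ are fixed, and we take $\alpha\le1/5$. We use the following conditions.

**(C1)** Every $g_{k,l}$ belongs to $\mathcal H$. Every sample cluster has at least $\alpha N$ members, and every covariate cluster has at least $\alpha q$ members.

**(C2)** $c_1\le f_T\le C_1$, and $\mathrm E\mu_1(I)^2\ge c_1|I|\,\omega(|I|)$ for every interval $I$.

**(C3)** Given the schedules, the pairs $(t_{ij},\epsilon_{ij})$ are independent. Given the schedules and $t_{ij}$, the vector $\epsilon_{ij}$ has mean zero and covariance at most $\sigma^2I_m$.

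**(C4)** Given the schedules and $t_{ij}$, $\mathrm E\exp(\|\epsilon_{ij}\|_2/F)\le2$.

**(C5)** $\delta_r,\delta_c\ge b$ for distinct clusters, $b\to0$, and $\min(N,q)b^2\to\infty$.

The second part of (C2) says that coincidences of measurement times are spread evenly over $[0,1]$. Conditions (C3) and (C4) allow unknown correlation within curves, as in [5].

We call covariate labels *accurate* if exactly $K_c$ labels are used with probability tending to one and, after relabeling,
$$
q^{-1}\sum_j\delta_c(\hat l_j,l_j)^2=o_P(b^2).
$$
In particular, the proportion of misclustered covariates then tends to zero.

**Theorem 1.** *Assume (C1)–(C3), (C5), and*
$$
Nqb^4\omega\to\infty,\qquad Nb^2\omega/w\to\infty. \tag{4}
$$
*Take $p=\lceil C_2b^{-1/\kappa}\rceil$ for a sufficiently large constant $C_2$, and any $\tau$ with*
$$
w+(N\omega/q)^{1/2}+N\omega/q\ \ll\ \tau^2\ \ll\ N\omega b^2 .
$$
*Then Algorithm 1 applied to (3) gives accurate labels.*

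The range for $\tau$ is nonempty by (4) and (C5). Call a design *regular* if
$$
w\lesssim\max\{\omega,(N\omega/q)^{1/2}\}.
$$
For a regular design, $Nb^2\omega/w\gtrsim\min\{Nb^2,(Nqb^4\omega)^{1/2}\}$, so only the first condition in (4) is needed. All designs with $w\asymp\omega$ are regular. So are those with $w^2\lesssim\omega$ when $q\lesssim N$.

For the converse, let $\chi=1$ if $l_1=l_2$, and $\chi=-1$ otherwise. An estimator has *degree at most $D$* if it is a polynomial of degree at most $D$ in the responses. Its coefficients may be arbitrary functions of the schedules, the times, and the absolute values of all responses.

**Theorem 2.** *Let the design satisfy (C2), and let $b\to0$ with $\min(N,q)b^2\to\infty$. There are a constant $c_0>0$ and a prior on models (1), with $K_r=K_c=2$ and independent $\mathcal N(0,\sigma^2)$ errors, such that (C1) and (C5) hold with probability tending to one and the following is true. If*
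$$
Nqb^4(\omega+Dh_b)\le c_0, \tag{5}
$$
*then $\inf\mathrm E(\hat\chi-\chi)^2\to1$, where the infimum is over estimators of degree at most $D$.*

The estimator $\hat\chi=0$ has risk one, so nothing is learned under (5). For regular designs, Theorems 1 and 2 locate the threshold at
$$
Nq\,b^4\,\omega(b^{1/\kappa})\asymp1 .
$$
No logarithmic factor separates the two bounds for degrees up to $\omega/h_b$. When $\omega\asymp h_b$, they differ by the factor $D$.

The next result shows that the obstacle is computational. Let $\mathcal G\subset\mathcal H$ be a minimal $b^{2\kappa}$-net in the supremum norm. The *exhaustive estimator* minimizes the residual sum of squares over all labelings with $K_r$ and $K_c$ labels and all block functions in $\mathcal G$.

**Theorem 3.** *Under (C1)–(C5), the exhaustive estimator gives accurate covariate labels.*

Finally, consider exact recovery of both partitions. Define
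$$
b_*^2=\frac{8\sigma^2\log\max(N,q)}{m\min(N,q)} .
$$
In Algorithm 2, tune Step 1 as in Theorem 1, and take
$$
(q/P)(1+q/N)\ll\tau'^2\ll q^2b^2/P,
$$
with $N$ and $q$ exchanged in Step 6.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(a) Use the hybrid design with $c_1\le f_T\le C_1$. Assume (C1), (C3)–(C5), and $(1-\zeta)b^2\ge(1+\varepsilon)b_*^2$. Suppose that either*
$$
\zeta\min(N,q)b^2\to\infty,\qquad\text{or}\qquad \zeta=0\ \text{ and }\ Nqb^{4+1/\kappa}\to\infty. \tag{6}
$$
*Then Algorithm 2 recovers both partitions, and hence $K_r$ and $K_c$, with probability tending to one. If Step 1 uses the exhaustive estimator with known $K_r,K_c$, then (6) is unnecessary.*

*(b) Let $b\to0$ and $b^2\le(1-\varepsilon)b_*^2$. For every design, there is a prior on models satisfying (C1), with independent $\mathcal N(0,\sigma^2)$ errors and all blocks at mutual distance at least $b$, under which every procedure recovers both partitions with probability tending to zero.*

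The choice $\zeta=\{\log(Nq)\}^{-1/2}$ satisfies (6) whenever $b\ge b_*$, and it tends to zero. This design therefore attains in polynomial time the best threshold available to any design and any procedure, including its constant.

Part (b) also clarifies the local oracle property. For $N=q$ and a fixed number of balanced clusters, the hypotheses of Theorem 2 in [5] can be met with $b=N^{-3/5}$. This is far below $b_*$, so that property alone does not imply that the clusters can be recovered.

## 3. Applications

**Example 1 (independent times).** If $\mu_{i,a}$ has density $f_T$ for all $i$ and $a$, then $\omega(h)\asymp w(h)\asymp h$. The critical separation in Theorems 1 and 2 is
$$
b\asymp(Nq)^{-\kappa/(4\kappa+1)} .
$$
This is Ingster's testing rate [10] at sample size $(Nq)^{1/2}$. For $N=q$, it exceeds $b_*$ by a power of $N$ for every finite $\kappa$.

**Example 2 (shared visits).** If $\mu_{i,a}$ is the point mass at $T_{i,a}$, then $\omega\asymp w\asymp1$. Condition (4) follows from (C5), so there is no gap for the covariates.

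The samples, however, cannot be recovered exactly. Suppose that two sample clusters have mean functions that agree on $[0,1/2]$. With probability at least $(c_1/2)^m$, all visits of a sample fall in that interval, and its data have the same law under both labels.

**Example 3 (shifted protocols).** Let $\mu_i$ be a fixed measure $\mu$ rotated modulo one by a uniform random shift. Then (C2) holds with $f_T=1$, and $w^2\lesssim\omega$. Every such design is therefore regular when $q\lesssim N$.

Suppose that $\mu$ gives mass of order $h^d$ to every arc of length $h$ centered in its support. Then $\omega(h)\asymp w(h)\asymp h^d$, and the critical separation is
$$
b\asymp(Nq)^{-\kappa/(4\kappa+d)} .
$$
For $d<1$, the lower bound holds at this order up to degree $b^{-(1-d)/\kappa}$.

If instead $\mu$ is uniform on a window of length $\ell$, then $\omega(h)\asymp w(h)\asymp\min(1,h/\ell)$. For $N=q$, the gap disappears once $\ell\lesssim N^{-1/(2\kappa)}$. Visits thus need only be approximately simultaneous.

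**Example 4 (hybrid design).** With $\lambda=\int_If_T$,
$$
\mathrm E\mu_1(I)^2=\lambda^2+\zeta^2\lambda(1-\lambda)/m .
$$
Hence (C2) holds, possibly with a smaller $c_1$, and
$$
\omega(h)\asymp\zeta^2+h,\qquad w(h)\lesssim\zeta+h. \tag{7}
$$
Substituting (7) into Theorems 2 and 4 gives the amount of synchronization required.

**Corollary 1.** *Use the hybrid design with $c_1\le f_T\le C_1$, $N=q$, $\zeta\to0$, and $b^2=Ab_*^2$ for a fixed $A>1$.*

*(a) If $\zeta\log N\to\infty$, then Algorithm 2 achieves exact recovery in polynomial time under (C1) and (C3)–(C5).*

*(b) There is $c>0$ such that, if $\zeta\log N\le c$, the conclusion of Theorem 2 holds for*
$$
D\le cN^{1/(2\kappa)}(\log N)^{-2-1/(2\kappa)} .
$$
*Exact recovery is nevertheless possible by exhaustive search.*

## 4. Discussion

Designs with the same marginal density and the same number of measurements can have computational thresholds that differ by a power of the sample size. Synchronized measurements let an efficient algorithm compare covariates before any mean function is known. Free measurements then identify the samples.

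The results have several limits. Theorem 2 is unconditional for low-degree estimators, but it is only evidence about general polynomial-time algorithms. Its hard instance is a checkerboard with equal diagonal blocks, which meets our separation condition but not the stronger one in [5]. For irregular designs, the upper and lower bounds need not match. The tuning uses $\alpha$, $\kappa$, $b$, and the orders of $\omega$ and $w$, although it does not use the numbers of clusters. Data-driven tuning, growing numbers of clusters, and numerical performance are not studied here.

## Appendix A. Proofs

The letters $c,C$ denote positive constants depending only on the fixed quantities. An interval of length $Mh$ contains one of length $h$ and is covered by $\lceil M\rceil$ of them. Together with Jensen's inequality, this gives, for fixed $M\ge1$,
$$
\omega(Mh)\asymp\omega(h),\qquad w(Mh)\asymp w(h),\qquad \omega(h)\ge c_1^2h. \tag{A.1}
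$$
For an $n\times n$ matrix $Z$, put $\|Z\|_\square=\max_{x,y\in[-1,1]^n}x^\top Zy$. Grothendieck's inequality [20, Theorem 3.5.1] implies
$$
|\langle Z,X\rangle|\le2\|Z\|_\square\max_jX_{jj}\qquad\text{for }X\succeq0. \tag{A.2}
$$

**Lemma 1.** *Let $E_1,\dots,E_n$ be independent centered vectors with covariances at most $\Sigma$. Let $Z_{jj'}=\langle E_j,E_{j'}\rangle\mathbf 1\{j\ne j'\}$. Then*
$$
\mathrm E\|Z\|_\square\le C(n^2\|\Sigma\|_2+n^{3/2}\|\Sigma\|_F).
$$

**Proof.** Let $\xi_j$ be independent vectors, $\mathcal U$ a bounded set, and $r_j$ independent random signs. Symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] give
$$
\mathrm E\sup_{u\in\mathcal U}\sum_j|\langle\xi_j,u\rangle|
\le\sup_{u\in\mathcal U}\sum_j\mathrm E|\langle\xi_j,u\rangle|
+4\,\mathrm E\sup_{u\in\mathcal U}\Big|\Big\langle\sum_jr_j\xi_j,u\Big\rangle\Big|. \tag{A.3}
$$
The matrix $Z$ is four times the average, over all subsets $S$, of its restriction to $S\times S^c$. It therefore suffices to bound one such restriction.

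Condition on $(E_{j'})_{j'\notin S}$, and apply (A.3) to $(E_j)_{j\in S}$ with
$$
\mathcal U=\Big\{\sum_{j'\notin S}y_{j'}E_{j'}:|y_{j'}|\le1\Big\}.
$$
Since $\mathrm E\langle E_j,E_{j'}\rangle^2\le\|\Sigma\|_F^2$, the second term has expectation at most
$$
4\sum_{j'\notin S}\mathrm E\Big|\Big\langle\sum_{j\in S}r_jE_j,E_{j'}\Big\rangle\Big|\le4n^{3/2}\|\Sigma\|_F.
$$
The first term is at most
$$
n\sup_{u\in\mathcal U}\|\Sigma^{1/2}u\|_2=n\sup_{\|z\|_2\le1}\sum_{j'\notin S}|\langle\Sigma^{1/2}E_{j'},z\rangle|.
$$
The vectors $\Sigma^{1/2}E_{j'}$ have covariances at most $\Sigma^2$. A second use of (A.3) bounds the expectation of the last display by $n(n\|\Sigma\|_2+4n^{1/2}\|\Sigma\|_F)$. □

**Proof of Proposition 1.** Let $\Pi$ project onto the span of the $\theta_l$, which has dimension at most $1/\alpha$. Put $y_j=\Pi x_j$, and let $G$ be the Gram matrix of the $y_j$. Then $W=G+Z'$. Here $Z'$ is the matrix of Lemma 1 for the vectors $(I-\Pi)x_j$, minus $\mathrm{diag}(\|y_j\|_2^2)$.

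Define
$$
\hat\rho=n^{-2}\|Z'\|_\square+n^{-1}\sum_j\|y_j-\theta_{l_j}\|_2^2.
$$
Lemma 1 and the bound $\mathrm E\|y_j-\theta_{l_j}\|_2^2\le\|\Sigma\|_2/\alpha$ give $\mathrm E\hat\rho\le C\rho$. By Markov's inequality, it suffices to work on the event $\hat\rho\le\vartheta\tau^2$.

For $X\in\mathcal X$,
$$
\Psi(X):=\sum_{j,j'}X_{jj'}\|y_j-y_{j'}\|_2^2=2\sum_j\|y_j\|_2^2-2\langle G,X\rangle .
$$
Let $X^*\in\mathcal X$ be the matrix that averages within the true clusters. Then $\Psi(X^*)\le4n\hat\rho$. Near-optimality of $\hat X$ and (A.2) give
$$
\Psi(\hat X)\le\Psi(X^*)+8n\hat\rho/\alpha+2\vartheta n\tau^2\le C\vartheta n\tau^2 .
$$
Put $\tilde y_j=\sum_{j'}\hat X_{jj'}y_{j'}$ and $e_j=\|\tilde y_j-\theta_{l_j}\|_2$. Jensen's inequality gives $\sum_j\|\tilde y_j-y_j\|_2^2\le\Psi(\hat X)$, so
$$
\sum_je_j^2\le C\vartheta n\tau^2. \tag{A.4}
$$
All entries of $\hat X$ lie in $[0,1/(\alpha n)]$. Hence $|d(j,j')^2-\|\tilde y_j-\tilde y_{j'}\|_2^2|\le\hat\rho/\alpha^2$. For small $\vartheta$, this implies
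$$
\big|d(j,j')-\|\tilde y_j-\tilde y_{j'}\|_2\big|\le\tau/4\qquad\text{for all }j,j'. \tag{A.5}
$$

Call $j$ good if $e_j\le\tau/4$. For small $\vartheta$, (A.4) shows that fewer than $\alpha n/2$ indices are not good. By (A.5), every good index is central. Every central index $j$ is within $d$-distance $\tau$ of a good one, so $\tilde y_j$ is within $3\tau/2$ of some $\theta_l$.

Two central indices near the same $\theta_l$ have $d<5\tau$, and two near different centers have $d>5\tau$. Step 4 therefore produces exactly one representative for each $l$.

If $j$ receives a label $l'\ne l_j$, then (A.5) and the triangle inequality give
$$
\|\theta_{l'}-\theta_{l_j}\|_2\le2e_j+7\tau/2.
$$
The left side is at least $10\tau$, so it is at most $4e_j$. The claim follows from (A.4) when $\vartheta$ is small. □

**Lemma 2.** *Let $\Delta$ be a difference of two functions in $\mathcal H$. On each of $p$ equal bins, let $\Delta_*$ equal the infimum of $|\Delta|$ over that bin. For all sufficiently large $p$,*
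$$
\int\Delta_*^2\ge\frac18\int\Delta^2-Cp^{-2\kappa}.
$$

**Proof.** Group the bins into intervals $J$, each containing between $M$ and $2M$ consecutive bins. On each $J$, let $\pi$ be a Taylor polynomial of $\Delta$ of degree $\kappa_0$. Then $|\Delta-\pi|\le e:=2L(2M/p)^\kappa$.

Equivalence of norms on polynomials gives $\sup_J|\pi'|\le C|J|^{-3/2}\|\pi\|_{L^2(J)}$. Consequently,
$$
\big\||\pi|-\pi_*\big\|_{L^2(J)}\le CM^{-1}\|\pi\|_{L^2(J)}.
$$
Fix $M$ so that $C/M\le1/2$. Since $|\Delta_*-\pi_*|\le e$,
$$
\|\Delta_*\|_{L^2}\ge\tfrac12\|\pi\|_{L^2}-e\ge\tfrac12\|\Delta\|_{L^2}-\tfrac32e.
$$
Now use $(x-y)_+^2\ge x^2/2-y^2$. □

**Proof of Theorem 1.** Given the schedules, the vectors (3) are independent, with means
$$
\theta_l(i,s)=m\int_{I_s}g_{k_i,l}\,d\mu_i .
$$
Independence over $i$ and the Cauchy–Schwarz inequality over $a$ give
$$
\mathrm{Cov}(x_j)\preceq\Sigma:=m^2(L^2+\sigma^2)\,\mathrm{diag}\{\mu_i(I_s)\}.
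$$
Let $\Xi=\sum_{i,s}\mu_i(I_s)^2$. By (A.1), $\mathrm E\Xi\le CN\omega$. The quantity in Proposition 1 satisfies
$$
\rho\le C\{w+(\Xi/q)^{1/2}+\Xi/q\},
$$
and so $\mathrm E\rho=o(\tau^2)$.

Fix $l\ne l'$, and put $\Delta_i=g_{k_i,l}-g_{k_i,l'}$. A continuous function with no zero in a bin has constant sign there. Therefore
$$
\|\theta_l-\theta_{l'}\|_2^2\ge m^2\sum_iA_i,\qquad A_i=\sum_s\mu_i(I_s)^2\inf_{I_s}\Delta_i^2 .
$$
By (C2) and Lemma 2, for sufficiently large $C_2$,
$$
\mathrm E\sum_iA_i\ge c_1\omega(1/p)N\Big\{\frac{\delta_c(l,l')^2}{8C_1}-Cp^{-2\kappa}\Big\}\ge cN\omega\,\delta_c(l,l')^2 .
$$
The $A_i$ are independent and lie in $[0,Cw]$. By Chebyshev's inequality, their sum is at least half its mean, except with probability $O\{w/(N\omega b^2)\}=o(1)$.

Thus, with probability tending to one, all pairs satisfy
$$
\|\theta_l-\theta_{l'}\|_2^2\ge cN\omega\,\delta_c(l,l')^2\gg\tau^2.
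$$
Proposition 1 then gives exactly $K_c$ labels and
$$
q^{-1}\sum_j\delta_c(\hat l_j,l_j)^2\le C\tau^2/(N\omega)=o(b^2)
$$
with probability tending to one. □

**Proof of Theorem 2.** *The prior.* Fix a nonzero, nonnegative, smooth function $\psi$ supported in $(0,1)$. Let $p=\lfloor cb^{-1/\kappa}\rfloor$, and let $u_i,v_j,\eta_s$ be independent uniform signs. Give cell $(i,j)$ the mean function $u_iv_jf$, where
$$
f(t)=C_3b\sum_{s=1}^p\eta_s\psi(pt-s+1).
$$
Choose $C_3$ so that $2\|f\|\ge b$, and then $c$ so small that $f\in\mathcal H$. The labels are the signs $u_i$ and $v_j$, and both separations equal $2\|f\|$. Thus (C1) and (C5) hold with probability tending to one, and $\chi=v_1v_2$.

Index the measurements by $e=(i,j,a)$. Let $s(e)$ be the bin containing $t_e$, and put $\pi_e=u_iv_j\eta_{s(e)}$. Given the design, the variables $\pi_eY_e$ are independent $\mathcal N(|f(t_e)|,\sigma^2)$ and are independent of $(u,v,\eta)$. Note that $|f|$ is not random.

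Let $\mathcal F$ be generated by the design and all the $|Y_e|$. Given $\mathcal F$, we have $\operatorname{sign}Y_e=\pi_e\xi_e$. The signs $\xi_e$ are independent of one another and of $(u,v,\eta)$, with means
$$
\beta_e=\tanh(|f(t_e)Y_e|/\sigma^2).
$$
Every estimator of degree at most $D$ is a combination, with $\mathcal F$-measurable coefficients, of the products $M_S=\prod_{e\in S}\operatorname{sign}Y_e$ with $|S|\le D$.

*A dual certificate.* For a set $S$ of measurements, let $\Phi(S)=1$ if some $S'\subseteq S$ satisfies $\prod_{e\in S'}\pi_e=v_1v_2$ identically in $(u,v,\eta)$. Otherwise let $\Phi(S)=0$. Define
$$
\phi_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\Phi(S).
$$
Then $\sum_{T\subseteq S}\phi_T=\Phi(S)$ and $|\phi_T|\le2^{|T|}$. Put
$$
H=\chi\sum_{|T|\le D}\phi_T\prod_{e\in T}\frac{\beta_e(\xi_e-\beta_e)}{1-\beta_e^2}.
$$
Each factor in the product has conditional mean zero, and its product with $\xi_e$ has conditional mean $\beta_e$. Hence, for $|S|\le D$,
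$$
\mathrm E(HM_S\mid\mathcal F)
=\mathrm E\Big(\chi\prod_{e\in S}\pi_e\,\Big|\,\mathcal F\Big)\Phi(S)\prod_{e\in S}\beta_e
=\mathrm E(\chi M_S\mid\mathcal F).
$$
The last equality holds because the middle expectation vanishes unless $\Phi(S)=1$. It follows that
$$
\mathrm E(\hat\chi\chi\mid\mathcal F)=\mathrm E(\hat\chi H\mid\mathcal F),\qquad
\mathrm E(H^2\mid\mathcal F)=\sum_{|T|\le D}\phi_T^2\prod_{e\in T}\frac{\beta_e^2}{1-\beta_e^2}. \tag{A.6}
$$
Given the design, the factors in the last product are independent. Their means are
$$
\mathrm E\sinh^2\{|f(t_e)|\pi_eY_e/\sigma^2\}=\tfrac14\{e^{4f(t_e)^2/\sigma^2}-1\}\le\bar\beta:=Cb^2 .
$$

*The support of the certificate.* Say that $e$ touches its sample, its covariate, and its bin. If $T$ does not touch both covariates 1 and 2, then $\Phi$ vanishes on all subsets of $T$, so $\phi_T=0$.

Suppose next that some other sample, covariate, or bin is touched by exactly one $e\in T$. No subset of $T$ containing $e$ has product $v_1v_2$. Thus $\Phi(S)=\Phi(S\setminus\{e\})$ for all $S\subseteq T$, and again $\phi_T=0$.

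Let $U_i,V_j,Z_s$ be auxiliary independent variables, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and all their moments of order at least two exceed one. Every monomial in them therefore has nonnegative expectation. By the preceding observations,
$$
\mathbf 1\{\phi_T\ne0\}\le\mathrm E_{U,V,Z}\Big[V_1V_2\prod_{e=(i,j,a)\in T}U_iV_jZ_{s(e)}\Big].
$$
Now average over the times given the schedules. This replaces $Z_{s(e)}$ by $\sum_s\mu_{i,a}(I_s)Z_s$.

The $d$th elementary symmetric polynomial is dominated, coefficient by coefficient, by the $d$th power of the sum divided by $d!$. Let $B$ be the $N\times p$ matrix with entries $\mu_i(I_s)$, and put $\bar V=\sum_jV_j$. We obtain
$$
\mathrm E(H^2\mid\text{schedules})\le\sum_{d=1}^D\frac{(4m\bar\beta)^d}{d!}\,\mathrm E(V_1V_2\bar V^d)\,\mathrm E_{U,Z}(U^\top BZ)^d. \tag{A.7}
$$

*Moment bounds.* For a fixed matrix $A$ and a vector $Z$ of such variables, [20, Theorem 6.3.2] implies
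$$
(\mathrm E\|AZ\|_2^d)^{1/d}\le C(\|A\|_F+d^{1/2}\|A\|_2).
$$
By exchangeability and the nonnegativity of monomial expectations,
$$
\mathrm E(V_1V_2\bar V^d)\le\frac{\mathrm E\bar V^{d+2}}{q(q-1)}\le q^{-1}(Cdq)^{d/2}.
$$
Applying the moment inequality first to $U$ and then to $Z$ gives
$$
\mathrm E_{U,Z}|U^\top BZ|^d\le\{Cd(\|B\|_F^2+d\|B\|_2^2)\}^{d/2}.
$$
The rows of $B$ sum to one, so $\|B\|_2^2\le\max_s\sum_i\mu_i(I_s)$. Let $\mathcal E$ be the event
$$
\|B\|_F^2\le CN\omega,\qquad \max_s\sum_i\mu_i(I_s)\le CNh_b .
$$
For large $C$, $P(\mathcal E)\to1$. The first inequality follows from Chebyshev's inequality, since $\|B\|_F^2$ is a sum of independent variables in $[0,1]$, with mean $O(N\omega)$ and $N\omega\to\infty$. The second follows from Chernoff's inequality and a union bound, since $p\le CN^{1/(2\kappa)}$ and $\kappa>1/2$.

On $\mathcal E$, the bound $d^d/d!\le e^d$ shows that (A.7) is at most
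$$
q^{-1}\sum_{d\ge1}\{CNqb^4(\omega+Dh_b)\}^{d/2}.
$$
This is at most $1/q$ under (5) when $c_0$ is small. Use (A.6) on $\mathcal E$ and $|\chi|=1$ on its complement to get
$$
\mathrm E(\hat\chi\chi)\le(\mathrm E\hat\chi^2)^{1/2}\{q^{-1/2}+P(\mathcal E^c)^{1/2}\}.
$$
Expanding $\mathrm E(\hat\chi-\chi)^2$ completes the proof. □

**Proof of Theorem 3.** The class $\mathcal H$ has an $e$-net in the supremum norm of log-cardinality at most $Ce^{-1/\kappa}$ [11]. Hence $\log|\mathcal G|\le Cb^{-2}=o(N)$, and there are at most $e^{C(N+q)}$ candidate arrays $\gamma=(\gamma_{ij})$.

Condition on the schedules. Put
$$
\mathcal R_j(\gamma)=\sum_i\int(\gamma_{ij}-g_{k_i,l_j})^2d\mu_i,\qquad \mathcal R=\sum_j\mathcal R_j.
$$
Let $S(\gamma)$ be the residual sum of squares of $\gamma$ minus that of the truth. With $\Delta=\gamma_{ij}-g_{k_i,l_j}$, cell $(i,j)$ contributes
$$
\xi=\sum_a\{\Delta(t_{ija})^2-2\Delta(t_{ija})\epsilon_{ija}\}.
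$$
Its mean is $m\int\Delta^2d\mu_i$. By (C4), $\mathrm E(\xi^2e^{\lambda|\xi|})\le C\int\Delta^2d\mu_i$ for small $\lambda$. For a small constant $\lambda$, we therefore have $\mathrm Ee^{-\lambda S(\gamma)}\le e^{-\lambda m\mathcal R(\gamma)/2}$.

A union bound shows that, with probability tending to one,
$$
S(\gamma)\ge m\mathcal R(\gamma)/2-C(N+q)\qquad\text{for all candidates }\gamma.
$$
For the candidate with the true labels and the nearest functions in $\mathcal G$, both the mean and the variance of $S$ are $O(Nqb^{4\kappa})$. The minimizer consequently satisfies
$$
\mathcal R=O_P(N+q+Nqb^{4\kappa})=o_P(Nqb^2).
$$

The sum $\sum_i\int(g_{k_i,l}-g_{k_i,l'})^2d\mu_i$ has independent bounded terms and mean $N\delta_c(l,l')^2\to\infty$. With probability tending to one, it is at least half its mean for all $l\ne l'$. On that event,
$$
\hat l_j=\hat l_{j'}\quad\Longrightarrow\quad N\delta_c(l_j,l_{j'})^2\le4\mathcal R_j+4\mathcal R_{j'}. \tag{A.8}
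$$
In each true cluster $l$, choose $j(l)$ with $\mathcal R_{j(l)}\le\mathcal R/(\alpha q)=o_P(Nb^2)$. By (A.8), these indices receive distinct labels with probability tending to one. Relabel so that $\hat l_{j(l)}=l$. Summing (A.8) over $j$, with $j'=j(\hat l_j)$, gives
$$
N\sum_j\delta_c(l_j,\hat l_j)^2\le4(1+1/\alpha)\mathcal R=o_P(Nqb^2). \qquad\square
$$

**Proof of Theorem 4(a).** With probability tending to one, every cluster proportion in every random group is within a factor of two of its overall value. Condition on such splits. Squared separations within groups then change by at most a factor of two.

*Step 1.* Under the first alternative in (6), formula (7) gives $\omega\gtrsim\zeta^2$ and $\omega/w\gtrsim\zeta$, so (4) holds. Under the second, $\omega\asymp w\asymp h_b$, and (4) holds again. Thus the labels $\hat l_j$ are accurate by Theorem 1. In the exhaustive version they are accurate by Theorem 3.

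Condition also on the schedules and on the cells of $R_1$. Below, we work on events of probability tending to one on which the stated $o(\cdot)$ bounds hold at deterministic rates.

Put $m'=(1-\zeta)m$. Free times have density $f_T$, whatever the schedules. Every function in $\mathcal H$ oscillates by at most $LP^{-\min(\kappa,1)}=o(b)$ on each $J_s$. By (C1),
$$
\|g_{k,l}-g_{k,l'}\|^2\le\delta_c(l,l')^2/\alpha,\qquad
\|g_{k,l}-g_{k',l}\|^2\le\delta_r(k,k')^2/\alpha. \tag{A.9}
$$

*Step 2.* Let $q_l\ge cq$ be the number of $j\in Q_1$ with $\hat l_j=l$. Let $\bar g_{k,l}$ be the average of $g_{k,l_j}$ over these $j$. Accuracy, (A.9) and Jensen's inequality give $\|\bar g_{k,l}-g_{k,l}\|=o(b)$.

The vectors $x_i$, $i\in R_2$, are independent, with covariances at most $C(q/P)I$ and means
$$
\theta_k(l,s)=m'q_l\int_{J_s}\bar g_{k,l}f_T .
$$
Their dimension is $K_cP$, and $\|\theta_k\|_2^2\le Cq^2/P$. Since $P=o(N)$, we get $\rho\le C(q/P)(1+q/N)=o(\tau'^2)$.

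Replacing a function by its $f_T$-weighted bin averages changes its norm by $o(b)$. Hence
$$
\|\theta_k-\theta_{k'}\|_2^2\ge\frac{cq^2}{P}\Big\{\sum_l\|g_{k,l}-g_{k',l}\|^2-o(b^2)\Big\}\ge\frac{cq^2}{2P}\,\delta_r(k,k')^2 .
$$
Proposition 1 gives exactly $K_r$ labels and
$$
|R_2|^{-1}\sum_{i\in R_2}\delta_r(\tilde k_i,k_i)^2=o(b^2). \tag{A.10}
$$

*Step 3.* Condition further on the cells of $R_2\times Q_1$. Each estimated block $(k,l)$ in $R_2\times Q_2$ contains at least $cNq$ cells, none of which has been used.

Let $\bar g$ be the average of their true mean functions. By accuracy, (A.9) and (A.10), $\|\bar g-g_{k,l}\|=o(b)$. Let $\bar g_s$ be the $f_T$-weighted average of $\bar g$ on $J_s$, and put $\nu=Nq/P$.

The number of free measurements of the block in $J_s$ has mean of order $\nu$ and variance $O(\nu)$. All these counts exceed $c\nu$, except with probability $O(P/\nu)=O\{1/(Nqb^4)\}=o(1)$. The sum of $Y_{ija}-\bar g_s$ over those measurements has mean zero and variance $O(\nu)$. Therefore
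$$
\|\hat g_{k,l}-g_{k,l}\|^2=O_P(1/\nu)+o(b^2)=o_P(b^2).
$$
A step function on the bins $J_s$ has supremum norm at most $(P/c_1)^{1/2}$ times its norm $\|\cdot\|$. Apply this to $\hat g_{k,l}$ minus the bin averages of $g_{k,l}$. We obtain
$$
\|\hat g_{k,l}-g_{k,l}\|=o_P(b),\qquad \|\hat g_{k,l}-g_{k,l}\|_\infty=o_P(1). \tag{A.11}
$$

*Step 4.* Condition on all cells of $R_1\cup R_2$. Fix a sample $i$ outside these groups, with true label $k$, and a competing label $k'$. Write $\delta=\delta_r(k,k')$ and
$$
u_j=\hat g_{k,\hat l_j}-\hat g_{k',\hat l_j},\qquad e_j=g_{k,l_j}-\hat g_{k,\hat l_j},\qquad \bar u=\max_j\|u_j\|_\infty .
$$
Accuracy, (A.9) and (A.11) imply
$$
\sum_j\|e_j\|^2=o(qb^2),\qquad \sum_j\|u_j\|^2=q\delta^2\{1+o(1)\}.
$$
The functions $u_j$ and $e_j$ are uniformly bounded.

The label $k'$ can be chosen only if $\sum_j\xi_j\le0$, where
$$
\xi_j=\sum_{a\text{ free}}\{u_j(t_{ija})^2+2u_j(t_{ija})e_j(t_{ija})+2u_j(t_{ija})\epsilon_{ija}\}.
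$$
These variables are independent. By (C3) and (C4), for $\lambda\bar u\le c$,
$$
\begin{aligned}
\mathrm E\xi_j&=m'\Big(\|u_j\|^2+2\int u_je_jf_T\Big),\\
\mathrm E\xi_j^2&\le4\sigma^2m'\|u_j\|^2+C\bar u^2(\|u_j\|^2+\|e_j\|^2),\\
\mathrm E(|\xi_j|^3e^{\lambda|\xi_j|})&\le C\bar u\|u_j\|^2 .
\end{aligned}
$$
Using $e^{-x}\le1-x+x^2/2+|x|^3e^{|x|}/6$ and Markov's inequality, we find
$$
\log P\Big(\sum_j\xi_j\le0\Big)\le q\delta^2\big\{-\lambda m'+2\lambda^2\sigma^2m'+C(\lambda^2\bar u^2+\lambda^3\bar u)+o(1)\big\}. \tag{A.12}
$$

The class $\mathcal H$ is equicontinuous. By (A.9) and (A.11), $\bar u$ is therefore arbitrarily small for large $N,q$ when $\delta\le\delta_0$ and the constant $\delta_0$ is small enough. In that case take $\lambda=1/(4\sigma^2)$. Since $m'qb^2\ge8(1+\varepsilon)\sigma^2\log\max(N,q)$, the right side of (A.12) is at most
$$
-(1+\varepsilon/2)\log\max(N,q).
$$
If $\delta>\delta_0$, a small constant $\lambda$ bounds it by $-cq$. This also suffices, because $b_*\le b\to0$ implies $\log\max(N,q)=o\{\min(N,q)\}$. A union bound over $i$ and $k'$ shows that Step 4 makes no error with probability tending to one.

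*Steps 5 and 6.* The second run succeeds for the same reasons. The group $R_5$ meets every cluster, so the matching is correct.

On this event, Step 6 has the same output as it would have if supplied with the true sample partition. That partition is nonrandom and accurate. The arguments for Steps 2–4 use only free measurements, and their assumptions are symmetric in samples and covariates. They therefore apply to the transposed array and give the exact covariate partition. □

**Proof of Theorem 4(b).** We use constant mean functions, so the design is irrelevant and we may assume $N\ge q$. Take
$$
g_{k,l}=(k-1)b+2(l-1)b,\qquad k,l\in\{1,2\}.
$$
Split the covariates evenly, and fix $\lceil N/4\rceil$ samples in each sample cluster. Give the remaining samples, at least $N/3$ of them, independent uniform labels. Condition (C1) holds, and all blocks differ by at least $b$.

Reveal everything except these random labels. Recovering the partition then requires solving independent Gaussian testing problems, each with Bayes error
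$$
P\{\mathcal N(0,1)>b(mq)^{1/2}/(2\sigma)\}.
$$
Since $mqb^2/(8\sigma^2)\le(1-\varepsilon)\log N$, this error is at least $N^{-1+\varepsilon/2}$ for large $N$. The probability of exact recovery is thus at most $(1-N^{-1+\varepsilon/2})^{N/3}\to0$. □
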